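# Identifiable latent bandits without invertibility: Many-to-one measurements and the number of patients

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent bandit can personalize treatment quickly if its latent variable model is identifiable from historical patients. The existing guarantee for mean-contrastive learning requires a smooth, injective map from latent variables to measurements. We remove both requirements. For any measurable map on $\mathbb R^n$ that is at most $m$-to-one, we prove that $3(n+1)m+n$ randomly drawn patients suffice. Every population-optimal mixture of $m$ softmax classifiers then recovers, up to one affine map, the context distribution of every possible patient. When $m$ is the exact multiplicity, it also recovers all preimages of each measurement. With fewer than $(n+1)m$ patients these conclusions fail for every map of multiplicity $m$, so the count is optimal within a factor of four. If the map has no symmetries, a greedy bandit built on the learned model has constant regret.

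## 1 Introduction

Different conditions can look the same in the clinic. Fatigue, for example, accompanies both an underactive and an overactive thyroid, and the two call for opposite treatments. A measurement that folds several physiological states onto one value cannot be inverted. Its distribution over repeated visits may still reveal the patient's state, provided that the folding can be learned from earlier patients.

Latent bandits shorten exploration by inferring such a state under a given latent variable model (LVM) [Maillard and Mannor, 2014, Hong et al., 2020]. Balcıoğlu et al. [2024] learn the LVM by predicting which patient produced a context, adapting time-contrastive learning [Hyvärinen and Morioka, 2016]. Their Theorem 1 identifies a smooth, invertible emission map up to an affine transformation, and the extended version allows smooth injective maps [Balcıoğlu et al., 2026]. Injectivity is also assumed for identifiable variational autoencoders [Khemakhem et al., 2020] and for Gaussian latent shifts [von Kügelgen et al., 2025]. Like the analysis of a single softmax by Roeder et al. [2021], these results rely on log-likelihood ratios that are linear in the features. This linearity is generally lost once a context has two preimages.

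The closest results without injectivity restrict the model in other ways. Kivva et al. [2022] identify a Gaussian mixture prior through a piecewise affine map that is injective over some region of its image. Wu [2026] allows piecewise affine maps with no such region, under conditions on their branch boundaries and parameters. Neither needs instance labels, which we do use, but both depend on the branches being affine. Kirchhof et al. [2023] treat ambiguous inputs whose posteriors are von Mises–Fisher. Identifiability of softmax mixtures has been studied when the class vectors are observed [Bing et al., 2024], whereas here those vectors are the unknown patient states. Can a finite cohort identify an arbitrary many-to-one emission map, and how large must the cohort be?

**Contributions.** (1) We prove affine identifiability for every measurable emission map of bounded multiplicity, from a number of patients linear in both the dimension and the multiplicity. (2) We show that this number is optimal for the contrastive criterion up to a constant factor, for each such map. (3) We derive identifiability of the generative model, and extend likelihood recovery to exponential families and random emissions. (4) We give a greedy algorithm with constant regret that never inverts a context.

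## 2 Identifiable latent bandits with ambiguous contexts

Each historical patient $q\in[Q]$ has a fixed state $z_q\in\mathbb R^n$. A visit produces a context $X_t\in\mathbb R^d$, an action $A_t\in[K]$ and a reward $R_t$. We keep the structural equations of Balcıoğlu et al. [2024] and weaken the condition on the emission map.

**Assumption 1.** *(a) The states $z_q$ are independent copies of a random vector $U$, and*

$$
Z_{q,t}=z_q+\eta_t,\qquad X_t=g(Z_{q,t}),\qquad R_t=\theta_{A_t}^\top z_q+\epsilon_t, \tag{1}
$$

*where the $\eta_t\sim\mathcal N(0,\sigma^2I)$ are independent and $\epsilon_t$ has mean zero given the patient and the action. (b) $U$ has a Lebesgue density. (c) The map $g:\mathbb R^n\to\mathbb R^d$ is Borel. After a null set is removed from its domain, every context has at most $m$ preimages.*

Rescaling the latent space lets us take $\sigma=1$. We write $m(g)$ for the smallest $m$ allowed in (c), and $P_z$ for the law of $g(z+\eta)$. Preimages are understood up to null sets: $g^{-1}(x)$ denotes the set of atoms of the conditional law of $\eta$ given $g(\eta)=x$.

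One ambiguity cannot be resolved from contexts. Define

$$
\operatorname{Sym}(g)=\{S:\ S\text{ is an isometry of }\mathbb R^n\text{ and }g\circ S=g\text{ almost everywhere}\}.
$$

Then $P_{Sz}=P_z$ for every $S\in\operatorname{Sym}(g)$. We will show that, apart from a common affine map, this is the only ambiguity in the patient states.

### 2.1 Identifiability

We give the feature extractor $m$ heads $h_j(x)\in\mathbb R^n$, with log-weights $\ell_j(x)\in\mathbb R$, and predict the patient by

$$
p(q\mid x)=\frac{e^{b_q}H_x(W_q)}{\sum_{q'}e^{b_{q'}}H_x(W_{q'})},
\qquad
H_x(w)=\sum_{j=1}^m e^{\ell_j(x)+w^\top h_j(x)}. \tag{2}
$$

This is a mixture of softmaxes [Yang et al., 2018]. For $m=1$ it is the mean-contrastive classifier. Given class proportions $\pi_q>0$, we call a classifier *optimal* if it maximizes $\sum_q\pi_q\mathbb E_{P_{z_q}}\log p(q\mid X)$ over all Borel $h_j,\ell_j$ and all $W_q\in\mathbb R^n$, $b_q\in\mathbb R$.

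A fitted classifier also defines a context distribution for a new embedding $w$, by reweighting the first patient:

$$
\hat P_w(dx)\ \propto\ \frac{H_x(w)}{H_x(W_1)}\,P_{z_1}(dx). \tag{3}
$$

**Theorem 1 (Identifiability under many-to-one emissions).** *Fix $g$ and suppose that:*

*A1. The data follow Assumption 1.*

*A2. The classifier has the form (2), with $m\ge m(g)$ heads of dimension $n$.*

*A3. The number of patients satisfies $Q\ge 3(n+1)m+n$.*

*Then, with probability one over $z_1,\dots,z_Q$, every optimal classifier admits an invertible affine map $\varphi(z)=A^\top z+a$ with the following properties.*

*(a) $\hat P_{\varphi(z)}=P_z$ for every $z\in\mathbb R^n$.*

*(b) For each $q$, there is $S_q\in\operatorname{Sym}(g)$ with $W_q=\varphi(S_qz_q)$.*

*(c) There is a set $D\subset\mathbb R^n$ of at most $m-m(g)+1$ points such that $\{Ah_j(x):j\in[m]\}=g^{-1}(x)+D$ for almost every context $x$. In particular, if $m=m(g)$, then for a constant vector $\mathbf d$,*

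$$
\{Ah_j(x)+\mathbf d:\ j\in[m]\}=g^{-1}(x)\qquad\text{for almost every }x. \tag{4}
$$

Thus the heads list the latent values that could have produced a context, and a single affine map serves for all heads and contexts. For $m=1$, equation (4) is the conclusion of Balcıoğlu et al. [2024]. Only an upper bound on the multiplicity is needed in advance: by (c), $m(g)$ is the smallest number of heads that reproduces the true patient posterior.

The proof is in Appendices A.1–A.5. Its main difficulty is that the fitted $W_q$ may depend on the entire cohort in an arbitrary way. We control this dependence by dimension counting, in the spirit of Sontag [2002], and use a theorem of Ax [1971] to match terms of the fitted and true exponential sums. Each partial match removes unknowns and forces a larger match. This iteration keeps the count linear in $n$.

**Theorem 2 (Necessary number of patients).** *Let $g$ be any map satisfying Assumption 1, let $m=m(g)$, and let $Q<(n+1)m$. With probability one there is an optimal classifier for which neither Theorem 1(a) nor (4) holds for any invertible affine map.*

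The conclusion of Theorem 1 also transfers to any method that fits the generative model.

**Corollary 1.** *Under A1 and A3, the following holds with probability one. Suppose a Borel map $\tilde g$ on $\mathbb R^n$ with $m(\tilde g)\le m$, and arbitrary states $\tilde z_q$, produce the same $Q$ context distributions. Then there is an isometry $\varphi$ such that $\tilde g\circ\varphi=g$ almost everywhere and $\tilde z_q=\varphi(S_qz_q)$, with $S_q\in\operatorname{Sym}(g)$.*

Likelihood recovery needs neither Gaussian noise nor a deterministic emission.

**Corollary 2.** *Let $Z_{q,t}$ have density $e^{z_q^\top y-\psi(z_q)}\rho(y)$, where $\rho$ is any probability density and $U$ has a density on an open set $\mathcal Z$ of natural parameters. Let $X_t$ be drawn from a fixed Markov kernel given $Z_{q,t}$. Suppose that the law of $Z_{q,t}$ given $X_t$ is almost surely supported on at most $m$ points. With $m$ heads and A3, Theorem 1(a) holds for all $z\in\mathcal Z$.*

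### 2.2 Learning & inference algorithms

When a context has several possible preimages, averaging its features over visits need not estimate the patient's state. Algorithm 1 uses the likelihood (3) instead.

> **Algorithm 1** Greedy decisions from ambiguous contexts
>
> *Observational data: learn the LVM*
> 1. Fit (2) to the contexts and patient labels.
> 2. For each arm $a$, fit an affine function $r_a(W_q)$ to the patients' mean rewards by least squares.
>
> *Inference time: for $t=1,\dots,T$*
>
> 3. Observe $X_t$ and choose $\hat w_t\in\arg\max_{w\in\mathcal W}\sum_{s\le t}\log\frac{d\hat P_w}{dP_{z_1}}(X_s)$, where $\mathcal W$ is a compact search set.
> 4. Play $a_t\in\arg\max_a r_a(\hat w_t)$.

If $g$ has no symmetries and the offline stage is exact, the expected regret is bounded independently of $T$ (Appendix A.7).

## 3 Examples and discussion

The map $g(y)=e^y-y$ models an asymmetric U-shaped marker. It has no affine branch and no symmetry, and almost every context has two preimages. Theorem 1 recovers both preimages and all patient states from 13 patients. For $g(y)=|y|$, the same cohort recovers the states up to individual signs and a common affine map.

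More generally, Assumption 1(c) holds for some $m$ whenever $g$ is definable in the real exponential field and has Jacobian of rank $n$ almost everywhere. Off a null set its fibers are discrete, and discrete fibers of a definable map have uniformly bounded size [van den Dries, 1998]. This covers polynomial maps and networks with leaky ReLU, sigmoid, tanh or softplus activations, subject only to that rank condition.

Some restriction on the fibers is necessary. Take $g(y)=\mathbf 1\{y>0\}$, which has no symmetries. The single feature $h(x)=x$ gives an optimal classifier with $W_q=\operatorname{logit}\Phi(z_q)$, where $\Phi$ is the normal distribution function. For every $Q\ge3$, these embeddings are almost surely not affine in the states.

Like the theorem they extend, our results concern population distributions and give no rate in the number of visits. They hold for almost every cohort, and the exceptional null set may depend on $g$. For $m=1$, the usual linear argument needs only $n+1$ affinely independent states, which is fewer than A3 asks. For $m>1$ we have not determined the exact threshold between Theorems 1 and 2. The lower bound concerns the contrastive criterion, so a method that also fits the marginal law of the contexts might need fewer patients.

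## A Appendix

### A.1 Recovery of the patient posterior

Let $\gamma$ be the standard Gaussian density, $\mu=P_0$, and $\nu_x$ the conditional law of $\eta$ given $g(\eta)=x$. List its atoms lexicographically and write

$$
\nu_x=\sum_i e^{s_i}\delta_{y_i},\qquad
\omega_x=(y_i,s_i)_i,\qquad
F_x(z)=\sum_i e^{s_i+z^\top y_i}.
$$

For any tuple $\omega$ of this shape, $F_\omega$ denotes the corresponding exponential sum. Conditioning the Gaussian likelihood ratio on the context gives

$$
f_z(x):=\frac{dP_z}{d\mu}(x)=e^{-|z|^2/2}F_x(z). \tag{5}
$$

In particular, all the $P_z$ have the same null sets.

**Lemma 1.** *A classifier is optimal if and only if it equals the true patient posterior almost everywhere. In that case, after adding a common function of $x$ to the $\ell_j$ and redefining the constants $b_q$, we have, with $w_q=W_q$,*

$$
F_x(z_q)=e^{b_q}H_x(w_q)\qquad\text{for all }q\text{ and almost every }x. \tag{6}
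$$

*Proof.* By (5), the true posterior is proportional in $q$ to $\pi_qe^{-|z_q|^2/2}F_x(z_q)$. It belongs to the class (2), since an atom's weight can be split among several heads. Gibbs' inequality proves the first claim. Equality of the posteriors says that the two unnormalized score vectors differ by a positive factor depending only on $x$. Absorb this factor in the $\ell_j$, and absorb the factors depending only on $q$ in $b_q$. □

This normalization changes neither the heads nor (3). Appendices A.2–A.4 use only two properties of the measurable family $\nu_x$:

- It has at most $m$ atoms, which carry all its mass.
- For each Lebesgue-null set $N$, we have $\nu_x(N)=0$ for almost every $x$.

### A.2 Dimension and typical contexts

"Definable" refers to the structure $(\mathbb R,+,\cdot,<,\exp)$, which is o-minimal [Wilkie, 1996]. We apply the notion to finite tuples of numbers. The map $g$ and the heads need not be definable.

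For countable $C\subset\mathbb R$, let $\operatorname{dcl}(C)$ be the countable field of numbers definable over $C$. For a real tuple $a$, let $\dim(a/C)$ be the smallest dimension of a $C$-definable set containing $a$. Juxtaposition, as in $Ca$, adjoins the entries of a tuple. We use the following standard facts [Pillay, 1988, van den Dries, 1998].

**(D1)** The number $\dim(a/C)$ is at most the length of $a$. It is nonincreasing in $C$, depends only on $\operatorname{dcl}(C)$, and vanishes exactly when the entries of $a$ lie in $\operatorname{dcl}(C)$. Moreover,

$$\dim(ab/C)=\dim(a/Cb)+\dim(b/C).$$

Call $a,b$ *independent over $C$* if $\dim(a/Cb)=\dim(a/C)$. This relation is symmetric and implies $\operatorname{dcl}(Ca)\cap\operatorname{dcl}(Cb)=\operatorname{dcl}(C)$.

**(D2)** The tuple $a$ lies in a $C$-definable $C^1$ cell of dimension $\dim(a/C)$, called a *locus* of $a$ over $C$. Every $C$-definable set containing $a$ contains a neighborhood of $a$ in the locus. A $C$-definable map $f$ on the locus is $C^1$ near $a$, with differential of constant rank $\dim(f(a)/C)$. If $a,b$ are independent over $C$, the product of their loci is a locus of $(a,b)$, and a locus of $a$ over $C$ is also one over $Cb$.

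**(D3)** Almost every $a\in\mathbb R^k$ has $\dim(a/C)=k$. For such $a$, a $C$-definable analytic function on $\mathbb R^k$ that vanishes at $a$ vanishes identically.

We also use two deeper results.

**(D4)** [van den Dries and Miller, 1994] A definable function on an open set is analytic on a dense open subset.

**(Ax)** [Ax, 1971] If analytic functions $L_1,\dots,L_k$ on a ball, $k\ge1$, are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(L_1,\dots,L_k,e^{L_1},\dots,e^{L_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.

Choose a countable set $C_0$ that minimizes $\int\dim(\omega_x/C)\,\mu(dx)$ over countable sets $C$. The integrand is measurable because there are only countably many $C$-definable sets. The union of a minimizing sequence attains the minimum. The set $C_0$ does not depend on the patients or the classifier.

For countable $B\supset C_0$, call a context $x$ *$B$-typical* if

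$$
\dim(\omega_x/B)=\dim(\omega_x/C_0)
\quad\text{and}\quad
\dim(y_i/B)=n\ \text{ for every atom }y_i. \tag{7}
$$

Almost every $x$ is $B$-typical. The first condition follows from minimality of $C_0$, and the second from (D3) and the null-set property of $\nu_x$. For such $x$, the tuple $\omega_x$ is independent of every tuple from $B$, over every set between $C_0$ and $B$.

By (D3), with probability one the cohort $\mathbf z=(z_1,\dots,z_Q)$ satisfies

$$
\dim(\mathbf z/C_0)=nQ. \tag{8}
$$

We prove Theorem 1 on this event.

### A.3 Matching terms of exponential sums

**Lemma 2.** *Let $\mathcal R$ be the ring of finite sums $\sum_k p_k(u)\tilde p_k(v)$ on a product of two open balls, with all factors analytic. Suppose that $L_i,L'_j\in\mathcal R$ are finitely many functions with $\sum_i e^{L_i}=\sum_j e^{L'_j}$. Then for each $j$ there is an $i$ such that all mixed derivatives $\partial_u\partial_v(L_i-L'_j)$ vanish.*

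*Proof.* Let $\mathbb F$ be the fraction field of $\mathcal R$. It is closed under partial differentiation. Call $L,L'\in\mathcal R$ equivalent if $e^{L-L'}\in\mathbb F$.

A classical argument from differential algebra shows that exponentials of pairwise inequivalent functions are linearly independent over $\mathbb F$. Otherwise, take a shortest relation and divide by its first term. This gives $1+\sum_k c_ke^{G_k}=0$, where $c_k\in\mathbb F\setminus\{0\}$ and $e^{G_k}\notin\mathbb F$. Any partial derivative gives a shorter relation, whose coefficients must all vanish. Each $c_ke^{G_k}$ is therefore constant, a contradiction.

The given identity thus holds separately in each equivalence class. Since its terms are positive, every $L'_j$ is equivalent to some $L_i$. It remains to show that $L\in\mathcal R$ and $e^L\in\mathbb F$ imply $\partial_u\partial_vL=0$.

Write $e^L=G/G'$ with $G,G'\in\mathcal R$, and let $p_1,\dots,p_k$ be all the functions of $u$ used in $L,G,G'$. Choose a ball of values $v$ for which $G'(\cdot,v)\not\equiv0$. For these $v$, both $L(\cdot,v)$ and $e^{L(\cdot,v)}$ lie in $\mathbb R(p_1,\dots,p_k)$. By (Ax), the functions $L(\cdot,v)$ span a finite-dimensional $\mathbb Q$-vector space modulo constants, and such a space is countable.

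For fixed $u,u'$, the continuous function $v\mapsto L(u,v)-L(u',v)$ therefore takes countably many values on a ball. It is constant there, and by analyticity it is constant everywhere. □

The next lemma applies this to one patient tuple $\zeta$ and one context tuple $\xi$.

**Lemma 3.** *Let $\zeta=(z,w,b)\in\mathbb R^{2n+1}$ and $\xi=(\omega,\lambda)$, where $\omega=(y_i,s_i)_i$ and $\lambda=(h_j,\ell_j)_j$. Suppose that $\zeta,\xi$ are independent over $C$, that $\dim(y_i/C)=n$ for all $i$, and that*

$$F_\omega(z)=e^bF_\lambda(w). \tag{9}$$

*Put $k=\dim(z/C)$.*

*(a) There are $k\times n$ matrices $E,M$ of rank $k$, vectors $c_j\in\mathbb R^k$, and indices $i(j)$ such that*

$$Mh_j=Ey_{i(j)}+c_j\qquad\text{for all }j.$$

*The matrix $E$ is in reduced row echelon form, and all entries of $E,M,c_j$ lie in $\operatorname{dcl}(C\zeta)$.*

*(b) If $k=n$, then $w=\varphi(z)$ for an invertible affine map $\varphi$ with coefficients in $\operatorname{dcl}(C)$. Moreover, $F_\omega(u)/F_\lambda(\varphi(u))\in\operatorname{dcl}(Cu)$ for every $u\in\mathbb R^n$.*

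*Proof.* There is nothing to prove if $k=0$. Let $V$ and $\Xi$ be loci of $\zeta$ and $\xi$ over $C$. By (D2), equation (9) holds near $(\zeta,\xi)$ in $V\times\Xi$.

The two cells have definable $C^1$ parametrizations, which are analytic on dense open sets by (D4). On products of balls in these sets, apply Lemma 2 to the exponents $s_i+z^\top y_i$ and $b+\ell_j+w^\top h_j$. For each $j$ it gives an index $i(j)$ such that

$$
\delta w^\top\delta h_j=\delta z^\top\delta y_{i(j)} \tag{10}
$$

for all tangent vectors $\delta\zeta$ to $V$ and $\delta\xi$ to $\Xi$. Only first derivatives of the parametrizations occur, and there are finitely many choices of indices. By continuity, (10) also holds at $(\zeta,\xi)$ for some choice.

(a) The reduced echelon basis of $T_\zeta V$ has entries in $\operatorname{dcl}(C\zeta)$. By (D2), the projection of this space to the $z$ coordinates has dimension $k$. Let the rows of $E$ and $M$ be the $z$ parts and the $w$ parts of the first $k$ basis vectors. Equation (10) gives

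$$M\delta h_j=E\delta y_{i(j)}\qquad\text{on }T_\xi\Xi.$$

Each $\delta y_i$ ranges over $\mathbb R^n$, so $M$ has rank $k$. The map $Mh_j-Ey_{i(j)}$ on $\Xi$ is $C\zeta$-definable and has zero differential at $\xi$. Since $\Xi$ is also a locus over $C\zeta$, its value $c_j$ has entries in $\operatorname{dcl}(C\zeta)$.

(b) Now $E=I$, and $\delta h_1=M^{-1}\delta y_{i(1)}$ ranges over $\mathbb R^n$. Hence $T_\xi\Xi$ determines $M$. The entries of $M$ therefore lie in $\operatorname{dcl}(C\xi)\cap\operatorname{dcl}(C\zeta)=\operatorname{dcl}(C)$.

Equation (10) gives $\delta w=M^\top\delta z$ on $T_\zeta V$. By (D2), $w-M^\top z$ is constant on $V$ near $\zeta$, with a value $a$ whose entries lie in $\operatorname{dcl}(C)$. Put $\varphi(u)=M^\top u+a$.

For $(\zeta',\xi')\in V\times\Xi$ near $(\zeta,\xi)$, equation (9) reads $F_{\omega'}(z')/F_{\lambda'}(\varphi(z'))=e^{b'}$. The points $z'$ cover an open subset of $\mathbb R^n$. By analyticity, the whole function $F_{\omega'}/(F_{\lambda'}\circ\varphi)$ is the same for all $\xi'\in\Xi$ in a small rational box around $\xi$. That function is therefore $C$-definable, which proves the last claim. □

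### A.4 One affine map for all contexts

**Proposition 1.** *Suppose that (6) and (8) hold, that each $H_x$ is a positive exponential sum with at most $m$ terms, and that $Q\ge3(n+1)m+n$. Then there are an invertible affine map $\varphi$ and a ratio $c$ of two positive exponential sums such that, for almost every $x$,*

$$
H_x(\varphi(u))=c(u)F_x(u)\qquad\text{for all }u\in\mathbb R^n. \tag{11}
$$

*Proof.* Merge repeated heads and write $H_x=F_{\lambda_x}$, so that $\lambda_x$ has at most $(n+1)m$ entries. Put $\zeta_q=(z_q,w_q,b_q)$ and $B=\operatorname{dcl}(C_0\zeta_1\cdots\zeta_Q)$. Fix a $B$-typical context $x_0$ satisfying (6), and let $\xi=(\omega_{x_0},\lambda_{x_0})$.

If $\chi$ is an invertible affine map with coefficients in $B$, we may replace $w_q$ by $\chi^{-1}(w_q)$ and $H_x$ by $H_x\circ\chi$. Such a *change of coordinates* preserves the hypotheses and the claim, leaves each $\omega_x$ unchanged, and keeps all $\zeta_q$ in $B$.

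*Step 1: Finding a patient of full dimension.* Call $k$ *attainable* if, in some coordinates, there are a patient $q$ and a set $C_0\subset C\subset B$ such that $\zeta_q,\xi$ are independent over $C$ and $\dim(z_q/C)=k$. Taking $C=B$ shows that $0$ is attainable. Let $k$ be the largest attainable value, and suppose that $r=n-k\ge1$.

Apply Lemma 3(a). Complete $M$ to an invertible matrix over $B$ and change coordinates accordingly. The first $k$ coordinates of each head at $x_0$ now equal $Ey_{i(j)}+c_j$.

Let $e$ list the entries in the non-pivot columns of $E$ and the entries of all $c_j$. Its length is at most $k(r+m)$. Given $e$ and $\omega_{x_0}$, each head has only $r$ coordinates and one log-weight left to specify. With $d_0=\dim(\omega_{x_0}/C_0)$, typicality gives

$$
d_0\le\dim(\xi/C')\le d_0+(r+1)m
\qquad\text{whenever }C_0e\subset C'\subset B.
$$

Start with $C'=C_0e$. As long as adjoining some $\zeta_q$ lowers $\dim(\xi/C')$, adjoin it. The process stops after a set $J$ of at most $(r+1)m$ patients has been used.

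Every $\zeta_q$ is then independent of $\xi$ over $C'$. Maximality of $k$ implies $\dim(z_q/C')\le k$ for every $q$. By (8) and (D1),

$$
nQ\le k(r+m)+(2n+1)|J|+k(Q-|J|).
$$

Hence $rQ\le k(r+m)+(n+r+1)(r+1)m$, and so

$$
Q\le k+m\Big(n+1+r+\frac{2n+1}{r}\Big)\le n-1+3(n+1)m.
$$

The last step uses $r+(2n+1)/r\le2n+2$ for $1\le r\le n$. This contradicts the assumption on $Q$, so $n$ is attainable.

*Step 2: Each embedding depends only on its own patient.* Apply Lemma 3(b) to a patient attaining $n$, and change coordinates so that its affine map is the identity. We keep these coordinates from now on. Since $w_q\in B^n$, the ratio $F_{x_0}(w_q)/H_{x_0}(w_q)$ lies in $B$ for every $q$. By (6),

$$F_{x_0}(z_q)=e^{b'_q}F_{x_0}(w_q)\qquad\text{for some }b'_q\in B.$$

By typicality, $(z_q,w_q,b'_q)$ and $(\omega_{x_0},\omega_{x_0})$ are independent over $C_0$. Lemma 3(b), now applied over $C_0$, gives $w_q=\varphi_q(z_q)$. Here $\varphi_q$ is invertible and affine, with coefficients in $\operatorname{dcl}(C_0)$.

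*Step 3: Passing to other contexts.* Let $x$ be $B\xi$-typical and satisfy (6). Define

$$
G_{q,x}(u)=F_x(u)H_{x_0}(\varphi_q(u))-F_{x_0}(u)H_x(\varphi_q(u)).
$$

This analytic function is definable over $C_x=C_0\,\xi\,\omega_x\lambda_x$, and it vanishes at $z_q$ by (6).

Typicality gives $\dim(\mathbf z/C_0\omega_{x_0}\omega_x)=nQ$. Adjoining $\lambda_{x_0}$ and $\lambda_x$ lowers this dimension by at most $2(n+1)m<Q$. Some patient $q$ therefore has $\dim(z_q/C_x)=n$, and $G_{q,x}\equiv0$ by (D3).

This identity defines the function $H_x$ over $C_0\xi\omega_x$. Distinct exponentials are linearly independent, so $H_x$ determines $\lambda_x$ up to the order of its terms. Thus all entries of $\lambda_x$ lie in $\operatorname{dcl}(C_0\xi\omega_x)$.

By the same count, we can choose a patient $q_*$, not depending on $x$, with $\dim(z_{q_*}/C_0\xi)=n$. Typicality preserves this dimension when $\omega_x$ is adjoined. The previous paragraph shows that adjoining $\lambda_x$ also preserves it. Hence $G_{q_*,x}\equiv0$ for almost every $x$. This is (11), with $\varphi=\varphi_{q_*}$ and $c=(H_{x_0}\circ\varphi)/F_{x_0}$. □

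### A.5 Proof of Theorem 1 and its corollaries

We use two elementary observations. First, the logarithm of a positive exponential sum is $O(1+|u|)$. Second, if $g_1(u+\eta)$ and $g_2(u+\eta)$ have the same law for every $u$, then $g_1=g_2$ almost everywhere. Indeed, for each rational box $O$, the function $(\mathbf 1_O\circ g_1-\mathbf 1_O\circ g_2)\gamma$ has zero Laplace transform.

**Lemma 4.** *If $\dim(z/C_0)=n$ and $P_{z'}=P_z$, then $z'=Sz$ for some $S\in\operatorname{Sym}(g)$.*

*Proof.* By (5), $F_x(z)=e^bF_x(z')$ almost everywhere, with $b=(|z|^2-|z'|^2)/2$. Apply Lemma 3(b) to $(z,z',b)$ and $(\omega_x,\omega_x)$ at a $C_0zz'b$-typical context. It gives $z'=Sz$ for an invertible affine $S$ over $\operatorname{dcl}(C_0)$.

At every such context, $\dim(z/C_0\omega_x)=n$. By (D3), the equality $f_z(x)=f_{Sz}(x)$ extends to $f_u(x)=f_{Su}(x)$ for all $u$. Taking logarithms gives $|Su|^2-|u|^2=O(1+|u|)$, so $S$ is an isometry. Thus $g(S(u+\eta))$ has law $P_{Su}=P_u$ for all $u$, and $g\circ S=g$ almost everywhere. □

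*Proof of Theorem 1.* Lemma 1 and Proposition 1 give (11). Write $\varphi(u)=A^\top u+a$.

(a) By (5) and (6), the density of $\hat P_w$ with respect to $\mu$ is proportional to $H_x(w)$. At $w=\varphi(z)$, equation (11) makes it integrable and proportional to $f_z(x)$.

(b) Equation (6) also gives $\hat P_{W_q}=P_{z_q}$. By (a), $P_{\varphi^{-1}(W_q)}=P_{z_q}$, and Lemma 4 applies.

(c) The function $H_x\circ\varphi$ is the Laplace transform of a positive measure $\nu'_x$ with support $\{Ah_j(x):j\in[m]\}$. By (11), there are fixed, finitely supported positive measures $\alpha,\beta$ with

$$
\alpha*\nu'_x=\beta*\nu_x\qquad\text{for almost every }x. \tag{12}
$$

Let $\Gamma$ be the countable additive group generated by their supports. Let $\mathbb R[\Gamma]$ be the space of finitely supported signed measures on $\Gamma$.

We first compute the weights within a coset of $\Gamma$. For $t\in\Gamma$ and a Borel set $O\subset\{y:g(y+t)=g(y)\}$, translating the integration variable gives

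$$
\nu_x(O+t)=\int_O\frac{\gamma(y+t)}{\gamma(y)}\,\nu_x(dy)
\qquad\text{for almost every }x.
$$

Let $O$ range over the intersections of that set with rational boxes. It follows that, for almost every $x$, two atoms $y+t$ and $y$ have weight ratio $\gamma(y+t)/\gamma(y)$. So, for almost every $y$, the restriction of $\nu_{g(y)}$ to $y+\Gamma$ is a positive multiple of $\delta_y*\rho_y$, where

$$
\rho_y=\sum_{t\in T(y)}\gamma(y+t)\delta_t,
\qquad
T(y)=\{t\in\Gamma:\ y+t\in g^{-1}(g(y))\}.
$$

Restricting (12) to this coset shows that $\beta*\rho_y\in\alpha*\mathbb R[\Gamma]$.

Some finite set $T\ni0$ equals $T(y)$ on a set of positive measure. The analytic functions $\gamma(\cdot+t)$, $t\in T$, are linearly independent on every such set. The corresponding $\rho_y$ therefore span all signed measures on $T$, including $\delta_0$. Thus $\beta=\alpha*\kappa$ for some nonzero $\kappa\in\mathbb R[\Gamma]$. Cancelling the Laplace transform of $\alpha$ in (12) gives $\nu'_x=\kappa*\nu_x$.

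Put $D=\operatorname{supp}\kappa$. For $u\in T(y)+D$, the mass of $\nu'_{g(y)}$ at $y+u$ is a positive multiple of

$$\sum_{t\in T(y)}\kappa(\{u-t\})\gamma(y+t).$$

This is the value at $y$ of one of countably many nonzero analytic functions, so it is nonzero for almost every $y$. No cancellation occurs, and $\operatorname{supp}\nu'_x=g^{-1}(x)+D$ almost everywhere.

Finally, nonempty finite sets $Y,D\subset\mathbb R^n$ satisfy $|Y+D|\ge|Y|+|D|-1$. Contexts with $m(g)$ preimages have positive probability, so $m\ge m(g)+|D|-1$. □

*Proof of Corollary 1.* Mark the quantities of the second model with tildes. The measures $\tilde\mu$ and $\mu$ are equivalent, since both are equivalent to $P_{z_1}$. By (5), the sums $H_x=\frac{d\tilde\mu}{d\mu}(x)\tilde F_x$ satisfy (6) with $w_q=\tilde z_q$.

Integrating (11) against $\mu$ gives $e^{|\varphi(u)|^2/2}=c(u)e^{|u|^2/2}$. Since $\log c(u)=O(1+|u|)$, the map $\varphi$ is an isometry. Also $\tilde P_{\varphi(u)}=P_u$ for all $u$, so $\tilde g\circ\varphi=g$ almost everywhere. Lemma 4 gives the claim about the states. □

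*Proof of Corollary 2.* Define $\mu$ and $\nu_x$ using the latent density $\rho$ and the given kernel. Both properties listed at the end of Appendix A.1 hold. Equation (5) holds with $\psi(z)$ in place of $|z|^2/2$. Lemma 1, Proposition 1 and the proof of Theorem 1(a) apply with this substitution. □

### A.6 Proof of Theorem 2

Put $N=(n+1)m$. If $\omega$ has $m$ distinct atoms, the $N$ partial derivatives of $F_\omega(z)$ with respect to $\omega$ are linearly independent analytic functions of $z$. For almost every cohort, the Jacobian of

$$\Psi(\omega)=(F_\omega(z_q))_{q\in[Q]}$$

therefore has rank $Q$, and its $m$ log-weight columns have rank $\min(Q,m)$. By Fubini's theorem, for almost every cohort these statements hold at $\omega_x$ for almost every context with $m$ preimages.

Choose such a tuple $\omega_*$ in the support of the law of $\omega_x$. Since $N-Q>m-\min(Q,m)$, the kernel of the Jacobian contains a vector that changes a coordinate of some atom. The Jacobian has constant rank near $\omega_*$, so this vector extends to a smooth vector field in its kernel. Normalize the field so that the chosen coordinate has velocity one. Its flow $\Lambda_\tau$ is defined on a neighborhood of $\omega_*$ for all small $|\tau|$, and it preserves $\Psi$.

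The measure $\mu$ is nonatomic. We can therefore choose a set $O$ of contexts, with $0<\mu(O)<1$, on which $\omega_x$ lies in that neighborhood. Start from the true classifier in Lemma 1, and replace its heads and log-weights by $\Lambda_\tau(\omega_x)$ for $x\in O$. The predictions are unchanged, so the classifier is optimal for every small $\tau$.

Suppose that (4) holds for some $\tau$ with an affine map $T$. Then $T$ preserves $g^{-1}(x)$ for almost every $x\notin O$. At most $m$ affine maps have this property, since distinct affine maps take distinct values at almost every point.

For almost every $x\in O$, the moving atom must be one of the $m$ points of $T^{-1}(g^{-1}(x))$. Each $T$ can therefore serve at most $m$ values of $\tau$. So (4) fails for all but at most $m^2$ values of $\tau$.

Finally, suppose Theorem 1(a) held for one of the remaining classifiers. For each rational $u$, the ratio $H_x(\varphi(u))/F_x(u)$ would be almost everywhere constant in $x$. By continuity in $u$, this gives (11). The proof of Theorem 1(c) derives (4) from (11) without any condition on $Q$, a contradiction. □

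### A.7 Algorithm 1 has constant regret

**Theorem 3.** *Assume A1–A3 and $\operatorname{Sym}(g)=\{\mathrm{id}\}$. Suppose that the offline stage uses an optimal classifier and the exact mean reward of each arm for each training patient. With probability one over the cohort, for almost every new state $z$ with $\varphi(z)\in\mathcal W$,*

$$
\sup_T\ \mathbb E\sum_{t=1}^T\Big(\max_a\theta_a^\top z-\theta_{a_t}^\top z\Big)<\infty.
$$

*Proof.* Theorem 1(b) gives $W_q=\varphi(z_q)$. These points affinely span $\mathbb R^n$, so $r_a(\varphi(u))=\theta_a^\top u$ for all $u$. By (11), $\hat u_t=\varphi^{-1}(\hat w_t)$ maximizes $\prod_{s\le t}f_u(X_s)$ over $u\in\varphi^{-1}(\mathcal W)$.

We use the covering argument of Wald [1949]. Let $\dim(z/C_0)=n$. Let $\mathcal K$ be the set of $u\in\varphi^{-1}(\mathcal W)$ at which an arm that is suboptimal for $z$ maximizes $\theta_a^\top u$. This set is compact and does not contain $z$. Lemma 4 gives $\int\sqrt{f_uf_z}\,d\mu<1$ for every $u\in\mathcal K$.

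On any cube, convexity of $F_x$ bounds $f_u(x)$ by the sum of the values of $F_x$ at the vertices. That sum is $\mu$-integrable. By dominated convergence and compactness, there are $\rho<1$ and balls $O_1,\dots,O_L$ covering $\mathcal K$ such that

$$
\mathbb E_{P_z}\sup_{u\in O_l}\sqrt{f_u(X)/f_z(X)}\le\rho
\qquad\text{for every }l.
$$

If $\hat u_t\in O_l$, the product of these suprema over the first $t$ contexts is at least one. Independence and Markov's inequality give $\Pr(\hat u_t\in\mathcal K)\le L\rho^t$. With $\overline\Delta$ the largest reward gap at $z$, the expected regret is at most $\overline\Delta L\rho/(1-\rho)$ for every $T$. □
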